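\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Ld}{\mathrm{L}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\SG}{\mathrm{SG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof that the Bandit Littlestone Dimension\\
Characterizes Bandit Online Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{raman} proved that a multiclass hypothesis class, over any label space, is online learnable under bandit feedback exactly when its Bandit Littlestone dimension is finite. We give a short, self-contained proof. It rests on one deterministic inequality, in which an exponential of the Littlestone dimension takes the place of the cardinality of the class. Three substitutions into this inequality give the agnostic regret bound (with constant $4$ in place of $8$), the upper bound on the Bandit Littlestone dimension, and the bound behind sequential uniform convergence. The proof needs no reduction to a finite label space, no family of experts, and no realizable learner.
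\end{abstract}

\section{Introduction}

Online multiclass classification is a game of $T$ rounds. In each round the learner sees an instance from a set $\Xcal$ and guesses its label in a set $\Ycal$. Its \emph{regret} is the number of mistakes it makes beyond those of the best member of a known class $\Hcal\subseteq\Ycal^\Xcal$. Under \emph{full-information} feedback, the true label is announced after each guess. Under \emph{bandit} feedback \citep{kakade}, the learner hears only whether the guess was right.

\citet{dsbs} extended the Littlestone dimension (Ldim) $\Ld(\Hcal)$ of \citet{littlestone} to many labels. They also introduced the Bandit Littlestone dimension (BLdim) $\BL(\Hcal)$, which equals the best deterministic mistake bound under bandit feedback on realizable streams. For finite $\Ycal$, it is known that $\BL(\Hcal)=O(\Ld(\Hcal)|\Ycal|\log|\Ycal|)$ \citep{auerlong,dh,long}, and \citet{dh} obtained agnostic regret $O(\sqrt{\Ld(\Hcal)|\Ycal|T\log(T|\Ycal|)})$. \citet{raman} removed the assumption on $\Ycal$ and arrived at the following characterization.

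\begin{theorem}[\citealp{raman}]\label{thm:main}
For a nonempty class $\Hcal\subseteq\Ycal^\Xcal$, put $C=\sup_{x\in\Xcal}|\{h(x):h\in\Hcal\}|$. These three conditions are equivalent:
\begin{enumerate}
\item[(1)] $\Hcal$ is bandit online learnable;
\item[(2)] $\BL(\Hcal)<\infty$;
\item[(3)] $C<\infty$ and $\Ld(\Hcal)<\infty$.
\end{enumerate}
\end{theorem}

Their proof is a reduction to finite label spaces. It relabels $\Hcal$ as a class with $C$ labels, and checks that dimensions and learners transfer. For the regret bound, it builds a family of experts from the Standard Optimal Algorithm (SOA), modifies them so that their predictions survive the relabeling, and invokes the guarantee of EXP4. For $(3)\Rightarrow(2)$, it quotes the finite-label mistake bound, which has its own algorithm and analysis, together with the theorem identifying BLdim with the deterministic mistake bound. Later work has sharpened the rates for finite label spaces \citep{filmus,erez}, but we know of no shorter proof of Theorem~\ref{thm:main}.

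In this paper, we replace both chains of results by a single inequality, Lemma~\ref{lem:product}, which is proved directly from the definition of Ldim. Section~\ref{sec:suff} establishes $(2)\Leftrightarrow(3)$ and $(3)\Rightarrow(1)$, and Section~\ref{sec:nec} establishes $(1)\Rightarrow(3)$. No external theorem is used. The implication $(3)\Rightarrow(1)$ comes with the following rate.

\begin{theorem}\label{thm:regret}
Suppose that $C$ and $\Ld(\Hcal)$ are finite. For each horizon $T\ge1$, some bandit learner has expected regret at most
\[
\sqrt{2CT\bigl(1+\Ld(\Hcal)\log(CT)\bigr)}
\]
on every stream. If $T\ge2$, its expected regret is also at most $4\sqrt{\Ld(\Hcal)\BL(\Hcal)\,T\log T}$.
\end{theorem}

The second bound is Theorem~2 of \citet{raman}, with $4$ in place of $8$. The same inequality also recovers their third theorem, that sequential uniform convergence (SUC) is necessary but not sufficient for bandit learnability. We state it through the Sequential Graph dimension $\SG(\Hcal)$, whose finiteness characterizes SUC.

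\begin{theorem}[\citealp{raman}]\label{thm:suc}
Every bandit online learnable class has $\SG(\Hcal)<\infty$. The converse is false.
\end{theorem}

\paragraph{Earlier ideas used here.}
We give a subclass $V$ the size $K^{\Ld(V)}$. With $K=|\Ycal|^2$, this is the \emph{capacity} of \citet{dh}, whose work is the closest to ours; \citet{auerlong} and \citet{long} weight copies of a full-information learner in a similar way. Daniely and Helbertal use capacity only in the realizable setting, where they split selected subclasses after a mistake. For the agnostic setting they switch to the experts of \citet{bps}. Our observation is that one can split \emph{every} subclass in \emph{every} round, whatever the feedback, at a cost of a factor $1+C/K$ per round. The resulting inequality mentions neither mistakes nor true labels, so it serves both settings and every label space.

The other ingredients are standard. That at most one label preserves Ldim is the observation behind the SOA \citep{littlestone}. The telescoping in Lemma~\ref{lem:product} is the usual analysis of a mixture, as in \citet{cover}. The importance weights and the second-order estimate in the proof of Theorem~\ref{thm:regret} are those of EXP4 \citep{exp4,bubeck}. For binary labels and full information, \citet{adept} also run exponential weights over the realizable labelings of the past, which they weight by the number of remaining mistake schedules of a base learner. Lemmas~\ref{lem:compare} and~\ref{lem:lower} are known, and we include their proofs.

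\section{Preliminaries}

The sets $\Xcal$, $\Ycal$ and $\Hcal\subseteq\Ycal^\Xcal$ are nonempty and may have any cardinality. For $V\subseteq\Hcal$, write
\[
V(x)=\{h(x):h\in V\},\qquad V_{x,y}=\{h\in V:h(x)=y\},
\]
so that $C=\sup_x|\Hcal(x)|$. We write $y_{<t}$ for $(y_1,\dots,y_{t-1})$, and $\langle p,b\rangle$ for $\sum_y p(y)b(y)$. Logarithms are natural.

\subsection{Online Learning}

An oblivious adversary fixes a stream $(x_1,y_1),\dots,(x_T,y_T)\in\Xcal\times\Ycal$. In round $t$, a possibly randomized learner $\Acal$ receives $x_t$, predicts $\hat y_t\in\Ycal$, and observes only $\ind\{\hat y_t\ne y_t\}$. The stream is \emph{realizable} if some $h\in\Hcal$ has $h(x_t)=y_t$ for all $t$.

\begin{definition}[Bandit online learnability]
The class $\Hcal$ is bandit online learnable if some learner $\Acal$ satisfies
\[
\sup_{(x_1,y_1),\dots,(x_T,y_T)}\left(\E\sum_{t=1}^T\ind\{\hat y_t\ne y_t\}-\min_{h\in\Hcal}\sum_{t=1}^T\ind\{h(x_t)\ne y_t\}\right)=o(T).
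\]
\end{definition}

As in the construction of \citet{raman}, the learner may know $T$. Remark~\ref{rem:horizon} shows that Theorem~\ref{thm:main} does not depend on this convention.

\begin{definition}[Littlestone dimension; \citealp{littlestone,dsbs}]
A \emph{Littlestone tree} is a complete binary tree with an instance at each internal node and two distinct labels on the edges leaving that node. A class $V$ \emph{shatters} it if, for each root-to-leaf path, some $h\in V$ maps every instance on the path to the label of the edge taken there. For nonempty $V$, $\Ld(V)\ge0$ is the supremum of the depths of the Littlestone trees that $V$ shatters.
\end{definition}

\begin{definition}[Bandit Littlestone dimension; \citealp{dsbs}]
A \emph{bandit tree} of depth $n$ is a sequence of maps $\Tcal_t:\Ycal^{t-1}\to\Xcal$, $1\le t\le n$. The class $\Hcal$ \emph{shatters} it if, for each path $(y_1,\dots,y_n)\in\Ycal^n$, some $h\in\Hcal$ has $h(\Tcal_t(y_{<t}))\ne y_t$ for all $t$. The supremum of the depths of the shattered bandit trees is $\BL(\Hcal)$.
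\end{definition}

From now on, $\Ld$ and $\BL$ without an argument mean $\Ld(\Hcal)$ and $\BL(\Hcal)$.

\subsection{Uniform Convergence}

\begin{definition}[Sequential Graph dimension; \citealp{hanneke}]
$\SG(\Hcal)$ is the Ldim of the binary class $\{(x,y)\mapsto\ind\{h(x)\ne y\}:h\in\Hcal\}$ on the domain $\Xcal\times\Ycal$.
\end{definition}

A class has the SUC property if and only if $\SG(\Hcal)<\infty$ \citep{rst,hanneke}. We need this fact only to read Theorem~\ref{thm:suc} as a statement about SUC.

\section{Finite BLdim Suffices for Bandit Online Learnability}\label{sec:suff}

We begin with $(2)\Rightarrow(3)$. The first half of the next lemma, with its proof, is from \citet{raman}, and the second half is standard.

\begin{lemma}\label{lem:compare}
$C\le\BL+1$ and $\Ld\le\BL$.
\end{lemma}

\begin{proof}
If $|\Hcal(x)|>n$, then the bandit tree of depth $n$ with $x$ at every node is shattered, because each path omits some label of $\Hcal(x)$.

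Now take a shattered Littlestone tree of depth $n$. Given $(y_1,\dots,y_n)\in\Ycal^n$, walk down from its root, going right at step $t$ if the left edge is labeled $y_t$, and going left otherwise. The instance met at step $t$ depends only on $y_{<t}$; call it $\Tcal_t(y_{<t})$. The edge taken at step $t$ is never labeled $y_t$, so a hypothesis realizing the walk has $h(\Tcal_t(y_{<t}))\ne y_t$ for all $t$. Thus $\Tcal$ is a shattered bandit tree of depth $n$.
\end{proof}

We now come to the main inequality. Suppose that each hypothesis starts with weight $1$, and that in round $t$ the weight of $h$ is multiplied by $b_t(h(x_t))$. If $\Hcal$ is finite and $p_t(y)$ is the fraction of the current weight that predicts $y$, then the total weight after $n$ rounds is $|\Hcal|\prod_{t\le n}\langle p_t,b_t\rangle$. This bounds the weight of any one hypothesis. Almost the same bound holds for infinite classes.

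\begin{lemma}[Product inequality]\label{lem:product}
Let $C$ and $\Ld$ be finite, and let $0<\varepsilon\le1$. There is a rule with the following property. For any instances $x_1,x_2,\dots$ and any functions $b_t:\Hcal(x_t)\to[0,\infty)$, it computes a probability distribution $p_t$ on $\Hcal(x_t)$ from $x_1,\dots,x_t$ and $b_1,\dots,b_{t-1}$ alone, and for all $n\ge0$ and $h\in\Hcal$,
\begin{equation}\label{eq:product}
\prod_{t=1}^n b_t(h(x_t))\;\le\;(C/\varepsilon)^{\Ld}\,(1+\varepsilon)^n\prod_{t=1}^n\langle p_t,b_t\rangle. \tag{$\star$}
\end{equation}
\end{lemma}

\begin{proof}
Put $\mu(V)=(C/\varepsilon)^{\Ld(V)}\ge1$ for nonempty $V\subseteq\Hcal$, and $\mu(\emptyset)=0$. Fix a nonempty $V$ and an instance $x$. At most $C$ of the classes $V_{x,y}$ are nonempty. At most one of these has dimension $\Ld(V)$, since otherwise two shattered trees of depth $\Ld(V)$ could be joined under a root $x$ to give a deeper tree shattered by $V$. Each of the others has smaller dimension, and so has $\mu(V_{x,y})\le(\varepsilon/C)\mu(V)$. Hence
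\begin{equation}\label{eq:split}
\sum_{y\in\Hcal(x)}\mu(V_{x,y})\le(1+\varepsilon)\,\mu(V). \tag{$\dagger$}
\end{equation}

Let $\Pcal_t$ be the finite partition of $\Hcal$ according to the values $(h(x_1),\dots,h(x_t))$, with $\Pcal_0=\{\Hcal\}$. The weight $w_t(h)=\prod_{s\le t}b_s(h(x_s))$ takes a single value $w_t(V)$ on each cell $V\in\Pcal_t$. Define
\[
\Phi_t=\sum_{V\in\Pcal_t}w_t(V)\,\mu(V),\qquad
m_t(y)=\sum_{V\in\Pcal_{t-1}}w_{t-1}(V)\,\mu(V_{x_t,y})\quad\text{for }y\in\Hcal(x_t).
\]
Let $Z_t=\sum_y m_t(y)$. The rule is $p_t=m_t/Z_t$, with $p_t$ uniform if $Z_t=0$.

By \eqref{eq:split}, $Z_t\le(1+\varepsilon)\Phi_{t-1}$. The cells of $\Pcal_t$ are the nonempty classes $V_{x_t,y}$ with $V\in\Pcal_{t-1}$, and such a cell has weight $w_{t-1}(V)b_t(y)$. Therefore
\[
\Phi_t=\langle m_t,b_t\rangle=Z_t\langle p_t,b_t\rangle\le(1+\varepsilon)\,\Phi_{t-1}\langle p_t,b_t\rangle .
\]
Since $\Phi_0=(C/\varepsilon)^{\Ld}$ and $w_n(h)\le\Phi_n$, this proves \eqref{eq:product}.
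\end{proof}

Because \eqref{eq:product} holds for all sequences, we may choose $b_t$ and $x_{t+1}$ after seeing $p_t$, and we may choose them at random. Each remaining result of this section is one such choice. The first deletes the most likely label, and proves $(3)\Rightarrow(2)$.

\begin{corollary}\label{cor:bl}
If $C$ and $\Ld$ are finite, then $\BL\le2C\,\Ld\log(2C^2)$.
\end{corollary}

\begin{proof}
Let $\Tcal$ be a shattered bandit tree of depth $n$, and take $\varepsilon=1/(2C)$. At step $t$, set $x_t=\Tcal_t(y_{<t})$, let $y_t$ maximize $p_t$, and put $b_t(y)=\ind\{y\ne y_t\}$. Then $\langle p_t,b_t\rangle\le1-1/C$. Since $\Tcal$ is shattered, some $h$ makes the left side of \eqref{eq:product} equal to $1$. So
\[
1\le(2C^2)^{\Ld}\Bigl(1+\frac1{2C}\Bigr)^n\Bigl(1-\frac1C\Bigr)^n\le(2C^2)^{\Ld}\,e^{-n/(2C)},
\]
and $n\le2C\,\Ld\log(2C^2)$.
\end{proof}

The second choice samples a label and discounts it if it is wrong. This proves $(3)\Rightarrow(1)$.

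\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Take $\varepsilon=1/T$ and $D=1+\Ld\log(CT)$, so that $(C/\varepsilon)^{\Ld}(1+\varepsilon)^T\le e^D$. Let $\eta=\sqrt{2D/(CT)}$. In round $t$, the learner draws $\hat y_t\sim p_t$, observes $\ell_t=\ind\{\hat y_t\ne y_t\}$, and sets
\[
q_t=p_t(\hat y_t),\qquad b_t(\hat y_t)=e^{-\eta\ell_t/q_t},\qquad b_t(y)=1\ \text{ for }y\ne\hat y_t .
\]
This uses only bandit feedback.

Fix a stream and $h\in\Hcal$. There are finitely many possible runs, so the expectations below are finite sums. From $\log z\le z-1$ for $z>0$ and $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we get
\[
\log\langle p_t,b_t\rangle\le q_t\bigl(e^{-\eta\ell_t/q_t}-1\bigr)\le-\eta\ell_t+\frac{\eta^2}{2q_t}.
\]
Taking logarithms in \eqref{eq:product} and dividing by $\eta$ therefore gives
\[
\sum_{t=1}^T\ell_t-\sum_{t=1}^T\frac{\ell_t\,\ind\{\hat y_t=h(x_t)\}}{q_t}\;\le\;\frac D\eta+\frac\eta2\sum_{t=1}^T\frac1{q_t}.
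\]
Let $\E_t$ denote expectation given the first $t-1$ rounds. For any function $f$ on labels, $\E_t[f(\hat y_t)/q_t]=\sum_{y:\,p_t(y)>0}f(y)$. In particular,
\[
\E_t\Bigl[\frac{\ell_t\,\ind\{\hat y_t=h(x_t)\}}{q_t}\Bigr]\le\ind\{h(x_t)\ne y_t\},
\qquad \E_t\Bigl[\frac1{q_t}\Bigr]\le C .
\]
So the expected regret against $h$ is at most $D/\eta+\eta CT/2=\sqrt{2CTD}$, which is the first bound.

For the second bound, let $T\ge2$. If $\Ld=0$, then $C=1$, so the learner copies the only hypothesis and has regret $0$. Otherwise $\BL\ge\Ld\ge1$. If $T\le\BL$, the regret is at most $T\le\sqrt{\BL\cdot T}$, which suffices because $16\log T\ge1$. If $T>\BL$, Lemma~\ref{lem:compare} gives $C\le2\BL$ and $C\le T$. Then $D\le1+2\Ld\log T\le4\Ld\log T$, and $\sqrt{2CTD}\le4\sqrt{\Ld\cdot\BL\cdot T\log T}$.
\end{proof}

\begin{remark}\label{rem:horizon}
The same computation bounds the regret of the first $n\le T$ rounds by $\sqrt{2CTD}$. A learner that does not know the horizon can thus restart at each time $2^j$ with horizon $2^j$. As $\sum_{2^j\le T}2^{j/2}\le4\sqrt T$, its regret is at most $4\sqrt{2CTD}$ for every $T$. Its worst-case regret is also non-decreasing in $T$, as the definition of \citet{raman} asks, since appending an example labeled by a best hypothesis cannot lower the regret.
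\end{remark}

The third choice keeps the less likely value of the loss.

\begin{corollary}\label{cor:sg}
If $C$ and $\Ld$ are finite, then $\SG(\Hcal)\le4\Ld\log(2C)\le4\Ld\log(2\BL+2)$.
\end{corollary}

\begin{proof}
Take $\varepsilon=1/2$ and walk down a Littlestone tree of depth $n$ shattered by the loss class. At a node $(x_t,y_t)$, the edges labeled $0$ and $1$ correspond to the events $\{y=y_t\}$ and $\{y\ne y_t\}$. Follow an edge whose event has probability at most $1/2$ under $p_t$, and let $b_t$ be the indicator of that event. A hypothesis realizing this path makes the left side of \eqref{eq:product} equal to $1$, so $1\le(2C)^{\Ld}(3/4)^n$. Now use $\log(4/3)\ge1/4$ and Lemma~\ref{lem:compare}.
\end{proof}

\section{Bandit Online Learnability Requires Finite BLdim}\label{sec:nec}

It remains to prove $(1)\Rightarrow(3)$. We use two known adversaries: the hidden label of \citet[Claim~2]{dh} and the random path of \citet{bps}.

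\begin{lemma}\label{lem:lower}
If $C\ge2T$ or $\Ld\ge T$, then every bandit learner makes at least $T/2$ mistakes in expectation on some realizable stream of length $T$.
\end{lemma}

\begin{proof}
It is enough to give a finitely supported distribution on realizable streams under which every deterministic learner makes at least $T/2$ mistakes on average. The claim for randomized learners follows by averaging over their randomness.

If $C\ge2T$, choose $x$ with $|\Hcal(x)|\ge2T$, draw $y$ uniformly from $2T$ labels in $\Hcal(x)$, and present $(x,y)$ in every round. Consider the $T$ guesses that the learner makes when it always sees $x$ and is always told that it is wrong. They do not depend on $y$. With probability at least $1/2$, the label $y$ is not among them, and then the learner makes exactly these guesses and errs $T$ times.

If $\Ld\ge T$, present the instances and edge labels along a uniformly random path in a shattered Littlestone tree of depth $T$. Given the first $t-1$ edges, the prediction $\hat y_t$ is fixed, while $y_t$ is uniform on two distinct labels. So each round is a mistake with probability at least $1/2$.
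\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:compare} and Corollary~\ref{cor:bl} give $(2)\Leftrightarrow(3)$, and Theorem~\ref{thm:regret} gives $(3)\Rightarrow(1)$. If (3) fails, then Lemma~\ref{lem:lower} forces regret at least $T/2$ for every $T$, so (1) fails.
\end{proof}

The streams in Lemma~\ref{lem:lower} are realizable, so the three conditions are also equivalent to bandit online learnability in the realizable setting.

\begin{proof}[Proof of Theorem~\ref{thm:suc}]
The first claim follows from Theorem~\ref{thm:main} and Corollary~\ref{cor:sg}. For the second, we use the example of \citet{raman}: all functions from a single point to $\mathbb N$. Here $C=\infty$, so the class is not bandit online learnable. On any example exactly one hypothesis has loss $0$. In a tree shattered by the loss class, the edge labeled $0$ at the root must therefore end in a leaf, and $\SG(\Hcal)\le1$.
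\end{proof}

\section{Discussion and Open Questions}

All three upper bounds in this paper come from \eqref{eq:split}: splitting a class by its value at an instance increases the total of $(C/\varepsilon)^{\Ld(\cdot)}$ by a factor of at most $1+\varepsilon$. The weights sit on subclasses of $\Hcal$, so each prediction lies in $\Hcal(x_t)$ automatically. This is why the size of $\Ycal$ never enters and no relabeling is needed.

Two quantitative questions are left untouched. First, our choice $\varepsilon=1/T$ costs a factor $\sqrt{\log T}$ in the regret. Under full information, \citet{ashkezari} removed the corresponding factor for arbitrary label spaces by chaining. Is regret $O(\sqrt{C\,\Ld\,T})$ attainable under bandit feedback, as \citet{dh} conjectured for finite label spaces? Second, \citet{raman} ask for the optimal regret in terms of BLdim alone. Theorem~\ref{thm:regret} gives $4\,\BL\sqrt{T\log T}$, and we do not know whether the dependence on $\BL$ can be lowered to $\sqrt{\BL}$.

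\end{document}
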